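# Approximation of the Dominant of the Hop Constrained Chain Polytope via Node Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

The hop constrained chain polytope is the convex hull of the incidence vectors of the $(s,t)$-chains with at most $k$ arcs. Grötschel and Stephan showed that nontrivial facets of its dominant remain facets when nodes are cloned. We ask how well the cloned facets of digraphs with at most $m$ internal nodes approximate the dominant, in the worst case over digraphs of all sizes. For every fixed ratio $\rho>1$, the least $m$ that achieves $\rho$ is $k^{\Theta(\log\log k)}$ as $k\to\infty$. Equivalently, this is the number of nodes to which every network can be shrunk while its maximum $k$-bounded flow grows by a factor of at most $\rho$. For $k<m\le k^2/\log k$, the worst-case ratio is $\Theta(k^2/m)$. The cut, jump, and shifting inequalities together have ratio $\Theta(k)$.

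## 1 Introduction

Let $D_n=(V_n,A_n)$ be the digraph with nodes $s$, $t$ and *internal nodes* $1,\dots,n$. Its arcs are $(s,i)$, $(i,t)$, and $(i,j)$ for all internal nodes $i,j$, including loops. A *chain* is a sequence of consecutive arcs that may repeat nodes and arcs. Its incidence vector counts how often each arc is used. For $k\ge4$, let $\mathcal C^{\le k}(D_n)$ be the convex hull of the incidence vectors of the $(s,t)$-chains with at most $k$ arcs. We abbreviate its *dominant* by

$$\operatorname{dmt}_k(D_n):=\mathcal C^{\le k}(D_n)+\mathbb R_+^{A_n}.$$

A vector $\sigma\in\mathbb R_+^{A_n}$ is called *valid* if each of these chains has $\sigma$-length at least $1$. The dominant consists of all $x\ge0$ with $\sigma^Tx\ge1$ for every valid $\sigma$.

Our starting point is the following pair of results, stated with right hand side $1$.

**Fact 1** (Grötschel and Stephan [10, Theorem 2.3]). *The dominant is determined by $x\ge0$ and the inequalities $\sigma^Tx\ge1$ with*

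$$\sigma_{si}=\pi_{i1},\qquad \sigma_{it}=1-\pi_{i,k-1},\qquad \sigma_{ij}=\max\Big\{0,\max_{2\le \ell\le k-1}(\pi_{j\ell}-\pi_{i,\ell-1})\Big\},\tag{1}$$

*where $\pi$ ranges over the matrices in $[0,1]^{n\times(k-1)}$ with nonincreasing rows.*

**Fact 2** ([10, Proposition 2.2]). *If $\tilde\pi$ arises from $\pi$ by copying rows, then $\tilde\pi$ induces a nontrivial facet if and only if $\pi$ does.*

We call an inequality (1) *diagonal* if $\pi_{i\ell}=\phi(h_i-\ell)$ for some integers $h_i$ and a nondecreasing function $\phi:\mathbb Z\to[0,1]$. The cut inequalities, the $r$-jump inequalities of Dahl and Gouveia [6], and the shifting inequalities of [10] are all diagonal.

By Fact 2, a facet for one small digraph yields facets for all larger digraphs. How large must the small digraph be if these facets are to approximate the dominant for every $n$?

To make this precise, call a valid vector $\sigma$ an *$m$-clone* if the internal nodes can be partitioned into at most $m$ classes such that $\sigma_{ij}$ depends only on the classes of $i$ and $j$. The nodes $s$ and $t$ form two additional classes. Define

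$$\mathcal R_m(D_n):=\{x\ge0:\ \sigma^Tx\ge1\text{ for all $m$-clones }\sigma\}$$

and the *gap*

$$g(k,m):=\inf\{\rho\ge1:\ \rho\,\mathcal R_m(D_n)\subseteq\operatorname{dmt}_k(D_n)\text{ for all }n\}.$$

The gap of any other family of inequalities is defined in the same way. It is the worst-case ratio between the true optimum and the LP bound over all nonnegative objective functions, the measure used by Goemans [8]. With logarithms to base $2$, we prove the following.

(i) For $0<\delta\le1$, we have $g(k,m)\le1+\delta$ for some $m=k^{O(\delta^{-5}\log\log k)}$.

(ii) For large $k$, a gap of at most $\rho$ requires $m\ge k^{(\log\log k)/(150\rho)}$. Thus polynomially many classes never give a bounded gap, and the exponent in (i) has the right order for every fixed $\delta$.

(iii) For $k<m\le k^2/\log k$, we have $g(k,m)=\Theta(k^2/m)$. In particular, $k^2$ classes give a gap of $O(\log k)$.

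(iv) The diagonal facets, with any number of classes, have gap $\Theta(k)$. In the worst case, shifting inequalities therefore improve on cut and $1$-jump inequalities by at most a constant factor.

These results can also be read as statements on flows. Let $\nu_k(x)$ be the maximum value of an $(s,t)$-flow along paths with at most $k$ arcs under capacities $x$. Then $g(k,m)\le\rho$ says that the internal nodes of every network can be shrunk to at most $m$ nodes so that $\nu_k$ grows by a factor of at most $\rho$ (see Section 2.1). Without a hop bound, the two shores of a minimum cut preserve the flow value exactly. Result (i) is an approximate substitute for this fact in which the hop bound is not relaxed.

Shrinking a point, separating it in a small instance, and lifting the inequality is an established cutting plane technique. It underlies the small instance relaxations studied by Reinelt and Wenger [13] and the local cuts described by Chvátal, Cook, and Espinoza [5]. For hop constraints, Baier et al. [2] showed that the ratio between minimum length-bounded cuts and maximum length-bounded flows is unbounded. This bounds the strength of $0/1$-inequalities only. Contraction-based flow sparsifiers, see Chen and Tan [4], address a related question for several terminals and no hop bound.

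We know of no previous study of $g(k,m)$. The standard device of rounding coefficients to multiples of $\delta/k$ leaves $2^{O(k)}$ possible rows for fixed $\delta$, and (i) replaces this exponential bound by a quasi-polynomial one.

For the upper bounds, we replace the Moore-Bellman-Ford labels of each node by a function with few parameters. For (i), this is done by adding noise before and after rounding, a form of dithering [9]. For the lower bounds, we show that the labels of a strong inequality respond to several independent parameters, and we count rows by a topological argument. The proof of (ii) looks for configurations on which the labels depend essentially only on an order type. This idea is inspired by the Ramsey argument of Alon et al. [1] in differential privacy. Here, monotonicity lets us use averaging in place of Ramsey's theorem.

Section 2 provides the tools, Section 3 proves (i)–(iv), and Section 4 lists open questions.

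## 2 Relaxations by cloning and preliminary results

### 2.1 Shrinking and duality

Fix a partition of the internal nodes into $m'\le m$ classes. Shrink each class to one node, and add up the entries of $x$ on arcs that become parallel. Since loops are present, the chains of $D_n$ are mapped onto those of $D_{m'}$, and the number of arcs is preserved. The valid vectors that respect the partition are therefore exactly the lifts of the valid vectors of $D_{m'}$.

Hence a vector $x\ge0$ belongs to $\mathcal R_m(D_n)$ if and only if each such shrunk vector belongs to $\operatorname{dmt}_k(D_{m'})$. In particular, finitely many $m$-clones determine $\mathcal R_m(D_n)$, and by Fact 2 they can be chosen facet defining. The flow interpretation follows because $x\in\operatorname{dmt}_k(D_n)$ if and only if $\nu_k(x)\ge1$.

All random vectors $\sigma$ below have finitely many outcomes, each of positive probability. The next lemma is a standard consequence of LP duality; compare [3, 8].

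**Lemma 2.1.** *Let $\mathcal F$ be a set of valid vectors, and let $R:=\{x\ge0:\sigma^Tx\ge1\text{ for all }\sigma\in\mathcal F\}$. Suppose that finitely many members of $\mathcal F$ determine $R$. Then $\rho R\subseteq\operatorname{dmt}_k(D_n)$ if and only if, for every valid $w$, there is a random $\sigma\in\mathcal F$ with $\mathbb E\sigma\le\rho w$.*

*Proof.* If such a $\sigma$ exists, then $\rho w^Tx\ge\mathbb E\,\sigma^Tx\ge1$ for all $x\in R$. Conversely, suppose that $\min\{\rho w^Tx:x\in R\}\ge1$. LP duality gives multipliers $\lambda_\sigma\ge0$ with $\sum\lambda_\sigma\sigma\le\rho w$ and $\sum\lambda_\sigma\ge1$. Divide them by their sum. □

For a valid $w$, define the *hop profile* $H_i:\mathbb R\to\{0,\dots,k+1\}$ of a node $i\in V_n$ as follows. Set $H_i(z):=k+1$ for $z<0$ and $H_i(z):=0$ for $z\ge1$. For $0\le z<1$, let $H_i(z)$ be the least number of arcs of an $(s,i)$-chain of $w$-length at most $z$, or $k+1$ if there is no such chain with at most $k$ arcs.

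The profiles are nonincreasing step functions with $H_s=0$ on $[0,\infty)$ and $H_t=k+1$ on $(-\infty,1)$. Moreover,

$$H_j(z+w_{ij})\le H_i(z)+1\qquad\text{for all }(i,j)\in A_n,\ z\in\mathbb R.\tag{2}$$

This is trivial if $H_i(z)=k+1$ or $z+w_{ij}\ge1$. Otherwise it follows by appending the arc $(i,j)$ to a chain.

### 2.2 A family of test inequalities

All lower bounds use the same construction. For $N\ge1$, take $\{0,\dots,k\}^N$ as the set of internal nodes. Attach the vector $0$ to the additional node $s$ and the vector $(k+1)\mathbf 1$ to $t$. For an arc $(a,b)$, set $w^N_{ab}:=j/N$, where $j\in\{0,\dots,N\}$ is minimal such that

$$b_{i+j}\le a_i+1\qquad\text{for }i=1,\dots,N-j.$$

By induction, an $(s,b)$-chain with $\ell$ arcs and length $j/N<1$ satisfies $b_{1+j}\le\ell$. For $b=t$ this gives $\ell\ge k+1$, so $w^N$ is valid.

If $\mathbb E\sigma\le\rho w^N$, then every outcome of $\sigma$ vanishes wherever $w^N$ does. Consider an $m$-clone $\sigma$ with this property. For an internal node $a$, an integer $\ell\ge0$, and $0\le\theta<1$, define

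$$\pi_a(\ell):=\min\big(\{1\}\cup\{\sigma(C):C\text{ is an $(s,a)$-chain with at most $\ell$ arcs}\}\big),$$

$$\Psi^\theta(a):=\min\{\ell:\pi_a(\ell)\le\theta\}.$$

Thus $\pi_a$ is the nonincreasing row of Moore-Bellman-Ford labels of $a$, truncated at $1$.

**Lemma 2.2.** *For internal nodes $a,b$, the following statements hold.*

(a) *There are at most $m$ different rows $\pi_a$.*

(b) *$\pi_b(\ell+1)\le\pi_a(\ell)+\sigma_{ab}$.*

(c) *If $b\le a+j\mathbf 1$ for an integer $j\ge1$, then $\pi_b(\ell+j)\le\pi_a(\ell)$. In particular, $|\Psi^\theta(a)-\Psi^\theta(b)|\le\|a-b\|_\infty$.*

(d) *If $a\ge\mathbf 1$, then $\pi_a(\ell)=1$ for $\ell<\min_i a_i$, and $\pi_a(\ell)=0$ for $\ell\ge\max_i a_i$.*

*Proof.* (a) Replacing the last node of a chain by a node of the same class does not change its length.

(b) Append the arc $(a,b)$.

(c) The chain from $a$ to $b$ through the nodes $\min\{a+i\mathbf 1,k\mathbf 1\}$, $i=1,\dots,j-1$, has $j$ arcs and length $0$.

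(d) Let $p:=\min_i a_i$ and $q:=\max_i a_i$. The chain $(a,(p+1)\mathbf 1,\dots,k\mathbf 1,t)$ has $k+1-p$ arcs and length $0$, so the first claim follows from the validity of $\sigma$. The chain $(s,\mathbf 1,\dots,(q-1)\mathbf 1,a)$ has $q$ arcs and length $0$, which gives the second. □

**Lemma 2.3.** *Let $Q=\prod_{i=1}^d\{l_i,\dots,u_i\}$ with $l_i<u_i$, and let $\Psi:Q\to\mathbb Z^d$ be $1$-Lipschitz in the maximum norm. Let $\alpha_i\le\beta_i$ be integers such that $\Psi_i(a)\le\alpha_i$ whenever $a_i=l_i$, and $\Psi_i(a)\ge\beta_i$ whenever $a_i=u_i$. Then*

$$|\Psi(Q)|\ge3^{-d}\prod_{i=1}^d(\beta_i-\alpha_i+1).$$

*Proof.* Extend $\Psi$ multilinearly to every unit cube. The extension is continuous and satisfies the same boundary conditions. By the Poincaré–Miranda theorem [11], such a map attains every $y\in\prod_i[\alpha_i,\beta_i]$.

So $y$ is a convex combination of the values at the corners of one unit cube. These values have pairwise distance at most $1$, and hence $y$ has distance at most $1$ from $\Psi(Q)$. Each point of $\Psi(Q)$ is within distance $1$ of only $3^d$ integer points. □

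### 2.3 A rounding lemma

The next lemma provides a randomized rounding that almost commutes with translations and whose error has doubly exponentially small tails. These tails are the source of the exponent $\log\log k$.

Let $0<\varepsilon\le1/12$ and $\eta:=\varepsilon^4$. Let $X,X'$ be independent random variables with density $\kappa(z):=c_0\exp(-\cosh\eta z)$, where $c_0$ is a normalizing constant. For $u\in\mathbb R$, set

$$Z_u:=\lfloor u+X'\rfloor+X.$$

Since $\cosh(a+b)\ge\cosh a+\cosh b-1$ for $a,b\ge0$, we have

$$\Pr[|X|\ge L]\le\exp(1-\cosh\eta L)\qquad\text{for }L\ge0.\tag{3}$$

**Lemma 2.4.** *For all $u,v\in\mathbb R$ and $h\ge0$,*

$$\Pr[Z_{u+(1+8\varepsilon)h}>v+h]\ge\Pr[Z_u>v].$$

*Proof.* Let $J(z):=\int_z^{z+1}\kappa$. Then

$$K(u,v):=\Pr[Z_u>v]=\sum_{p\in\mathbb Z}J(p-u)\Pr[X>v-p].$$

Put $y:=v-u$ and $\Lambda:=\mathbb Z-u$. Termwise differentiation, followed by summation by parts in the second formula, gives

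$$S:=-\partial_vK=\sum_{z\in\Lambda}J(z)\kappa(y-z),\qquad S':=\partial_uK=\sum_{z\in\Lambda}\kappa(z)J(y-z).$$

It suffices to prove $S\le(1+8\varepsilon)S'$, since then $K(u+(1+8\varepsilon)h,v+h)$ is nondecreasing in $h$.

We have $\kappa(-z)=\kappa(z)$ and $J(-1-z)=J(z)$. Both sums are therefore unchanged if $(y,\Lambda)$ is replaced by $(-1-y,-\Lambda)$, and we may assume $y\ge-1/2$. With $M(y):=\cosh(\eta y/2)$, the addition formula yields

$$\kappa(z)\kappa(y-z)=c_0^2\exp\big(-2M(y)\cosh(\eta(z-y/2))\big).\tag{4}$$

*Case 1: $M(y)\le\varepsilon^{-6}$.* For $0\le\theta\le1$, let $f_\theta(z):=\kappa(z)\kappa(y+\theta-z)$. Then

$$S=\int_0^1\sum_{z\in\Lambda}f_\theta(z+\theta)\,d\theta,\qquad S'=\int_0^1\sum_{z\in\Lambda}f_\theta(z)\,d\theta.$$

We have $M(y+\theta)\le2\varepsilon^{-6}$, and $\cosh x-1\le x^2$ for $|x|\le1$. By (4), it follows that $f_\theta\ge e^{-1}\max f_\theta$ within distance $1/(2\varepsilon)$ of the maximizer. Hence $\max f_\theta\le3\varepsilon\int f_\theta$.

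The superlevel sets of $f_\theta$ are intervals. Its sum over any translate of $\mathbb Z$ thus differs from its integral by at most $\max f_\theta$. Consequently,

$$S/S'\le(1+3\varepsilon)/(1-3\varepsilon)\le1+8\varepsilon.$$

*Case 2: $M(y)>\varepsilon^{-6}$.* Put $z_\pm:=y/2\pm\varepsilon^{-3}$ and $\lambda:=e^{4\varepsilon}$. Since $y\ge-1/2$, the case assumption implies $\eta z_-\ge1$. Write

$$I(z):=\frac{J(z)}{\kappa(z)}=\int_0^1e^{-G_z(\theta)}\,d\theta,\qquad G_z(\theta):=\int_0^\theta\eta\sinh(\eta(z+x))\,dx.$$

The function $I$ is decreasing. Since $(\ln\sinh)'\le2$ on $[1,\infty)$ and $\eta(z_+-z_-)=2\varepsilon$, we have

$$G_{z_+}(\theta)\le\lambda G_{z_-}(\theta)\le G_{z_-}(\lambda\theta),$$

where the second inequality holds by convexity. Substitution in the integral gives $I(z_-)\le\lambda I(z_+)$.

For $z\ge z_-$ we have $y-z\le z_+$, and so $I(z)\le\lambda I(y-z)$. Thus the terms $f(z):=J(z)\kappa(y-z)$ of $S$ with $z\ge z_-$ add up to at most $\lambda S'$.

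To bound the other terms, let $z_0$ be the point of $\Lambda$ in $[z_-,z_-+1)$. Then $I(z_0)\le\lambda I(z_0+1)$. From (4) and $\sinh x\ge x$ for $x\ge0$, we obtain

$$\frac{f(z_0)}{f(z_0+1)}\le\lambda\exp\big(-2M(y)\eta^2(\varepsilon^{-3}-2)\big)\le\lambda e^{-1/\varepsilon}\le\frac\varepsilon2.$$

Convolutions of log-concave functions are log-concave [12], so $J$ and $f$ are log-concave. Hence $f(z-1)\le\frac\varepsilon2f(z)$ for all $z\le z_0$. The terms with $z<z_-$ therefore add up to at most $\varepsilon f(z_0)\le\varepsilon\lambda S'$. Altogether, $S\le(1+\varepsilon)e^{4\varepsilon}S'\le(1+8\varepsilon)S'$. □

## 3 Main results

We first determine the number of classes needed for a constant gap. We then turn to at most quadratically many classes and to diagonal inequalities.

### 3.1 Constant gaps

**Theorem 3.1.** *There are absolute constants $c$ and $k_0$ with the following properties.*

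(a) *Let $k\ge4$, $0<\delta\le1$, and $m\ge k^{c\,\delta^{-5}\log\log k}$. For every $n$ and every valid $w\in\mathbb R^{A_n}$, there is an $m$-clone $\sigma\le(1+\delta)w$. In particular, $g(k,m)\le1+\delta$.*

(b) *For $k\ge k_0$ and $m\ge2$,*

$$g(k,m)\ge\frac{\log k\,\log\log k}{150\log m}.$$

*Proof.* (a) Use the notation of Section 2.3 with $\varepsilon:=\delta/24$, and put $\zeta:=1/(4k)$. By (3), there is a positive integer $L=O(\varepsilon^{-4}\log\log k)$ with $\Pr[|X|\ge L]\le\zeta/(k+1)$. Let $B:=\lceil L/\varepsilon\rceil$.

We smooth the hop profiles of $w$. For $p\in\mathbb Z$ and $u\in\mathbb R$, set

$$T_i(p):=\mathbb E\,H_i\big((p+X)/B\big),\qquad \tilde H_i(u):=\mathbb E\,H_i(Z_u/B)=\mathbb E\,T_i(\lfloor u+X'\rfloor).$$

Since $H_j$ is nonincreasing, Lemma 2.4 and (2) give

$$\tilde H_j\big(u+(1+8\varepsilon)Bw_{ij}\big)\le\mathbb E\,H_j(Z_u/B+w_{ij})\le\tilde H_i(u)+1.\tag{5}$$

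Put two internal nodes $i,i'$ into the same class if $\lfloor T_i(p)/\zeta\rfloor=\lfloor T_{i'}(p)/\zeta\rfloor$ for all $-L<p<B+L$. The number of classes is at most

$$\big(4k(k+1)+1\big)^{B+2L}=k^{O(\delta^{-5}\log\log k)}.$$

For $p\le-L$, all values $T_i(p)$ lie in $[k+1-\zeta,k+1]$. For $p\ge B+L$, they lie in $[0,\zeta]$. So nodes of the same class satisfy $|T_i-T_{i'}|\le\zeta$ on all of $\mathbb Z$, and hence $|\tilde H_i-\tilde H_{i'}|\le\zeta$ on $\mathbb R$.

Let $\tau_{ij}$ be the minimum of $w$ over all arcs from the class of $i$ to the class of $j$. Then $\tau\le w$. Applying (5) to an arc that attains this minimum, we get

$$\tilde H_j\big(u+(1+8\varepsilon)B\tau_{ij}\big)\le\tilde H_i(u)+1+2\zeta.\tag{6}$$

With probability at least $1-2\zeta/(k+1)$, we have $u-2L-1<Z_u<u+2L$. Therefore

$$\tilde H_s(2L+1)\le2\zeta,\qquad \tilde H_t(u)\ge k+1-2\zeta\quad\text{for }u\le B-2L.$$

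Now let $C$ be an $(s,t)$-chain with at most $k$ arcs. Iterating (6) along $C$ gives

$$\tilde H_t\big(2L+1+(1+8\varepsilon)B\tau(C)\big)\le k+2(k+1)\zeta<k+1-2\zeta.$$

It follows that $(1+8\varepsilon)B\tau(C)>B-4L-1\ge(1-5\varepsilon)B$. Since $(1+8\varepsilon)/(1-5\varepsilon)\le1+\delta$, the vector $\sigma:=(1+\delta)\tau$ is valid. It is the required $m$-clone.

(b) Set

$$N:=\lfloor\tfrac1{21}\log\log k\rfloor,\qquad Y:=8N^2\,16^{4N},\qquad P(z):=2^z\lceil\sqrt k\rceil.$$

For large $k$ we have $N\ge\max\{2,\frac1{25}\log\log k\}$ and $Y\le2^{20N}\le(\log k)^{20/21}$, and hence $P(3Y)\le k$. Below, $P$ is evaluated only at integers in $[0,3Y]$, so all vectors that we construct are nodes of the digraph of Section 2.2.

Assume that $\rho:=g(k,m)$ is finite. The infimum is attained because the dominant is closed. By Lemma 2.1, there is a random $m$-clone $\sigma$ with $\mathbb E\sigma\le\rho w^N$.

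Choose $y\in\{Y,\dots,2Y-1\}$ and $r\in\{0,\dots,4N-1\}$ uniformly, independently of each other and of $\sigma$. Define

$$\mu:=8\cdot16^r,\qquad p_i:=P(y-i\mu)\quad(i=0,\dots,N),\qquad Q:=\prod_{i=1}^N\{p_i,\dots,p_{i-1}\}.$$

We measure how the labels respond to the $i$th coordinate of the box $Q$ by the two numbers

$$\theta_i^-:=\max\{\pi_a(2p_i):a\in Q,\ a_i=p_i\},\qquad \theta_i^+:=\min\{\pi_a(4p_i):a\in Q,\ a_i=p_{i-1}\}.$$

The proof compares two estimates of $\sum_i(\theta_i^+-\theta_i^-)$.

*Upper estimate.* Call $i$ *active* if $\theta_i^+>\theta_i^-$, and let $d$ be the number of active indices. For active $i$, the function $\Psi^{\theta_i^-}$ is at most $2p_i$ on the face $a_i=p_i$ of $Q$, and greater than $4p_i$ on the opposite face. Fix the inactive coordinates and apply Lemma 2.3 to these $d$ functions. By Lemma 2.2 (a) and (c),

$$m\ge(2\sqrt k/3)^d\ge k^{d/3}.$$

Consider the corners $a^-:=(p_1,\dots,p_N)$ and $a^+:=(p_0,\dots,p_{N-1})$. Since $a^+_{i+1}=a^-_i$, we have $w^N_{a^-a^+}\le1/N$. For every $i$, Lemma 2.2 (b) gives

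$$\sigma_{a^-a^+}\ge\pi_{a^+}(2p_i+1)-\pi_{a^-}(2p_i)\ge\theta_i^+-\theta_i^-.$$

At most $3\log m/\log k$ of these differences are positive. Hence

$$\mathbb E\sum_{i=1}^N(\theta_i^+-\theta_i^-)\le\frac{3\log m}{\log k}\cdot\frac\rho N.\tag{7}$$

*Lower estimate.* By Lemma 2.2 (d), $\theta_1^-=0$ and $\theta_N^+=1$. Thus

$$\sum_{i=1}^N(\theta_i^+-\theta_i^-)=1-\sum_{i=1}^{N-1}(\theta_{i+1}^--\theta_i^+).\tag{8}$$

Fix $\sigma$ and $i<N$. Let $b(z,\nu)$ be the node whose $j$th coordinate is $P(z+(i+1-j)\nu)$ for $j\le i$ and $0$ for $j>i$. Put

$$\gamma(z,\nu):=\pi_{b(z,\nu)}(P(z))\in[0,1].$$

We claim that

$$\theta_{i+1}^-\le\gamma\big(y-(i+1)\mu,\,16^{r+1}\big),\qquad \theta_i^+\ge\gamma\big(y-i\mu+3,\,16^r\big).\tag{9}$$

For the first inequality, let $z:=y-(i+1)\mu$, so that $P(z)=p_{i+1}$. Let $a\in Q$ with $a_{i+1}=p_{i+1}$. For $j>i$ we have $a_j\le P(z)$. For $j\le i$ we have

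$$a_j\le P(z+(i+2-j)\mu)\le P(z+(i+1-j)\,2\mu).$$

Hence $a\le b(z,2\mu)+P(z)\mathbf 1$. Lemma 2.2 (c) gives $\pi_a(2p_{i+1})\le\gamma(z,2\mu)$, and $2\mu=16^{r+1}$.

For the second inequality, let $z:=y-i\mu+3$ and $\nu:=16^r$, so that $P(z)=8p_i$ and $\mu=8\nu$. Let $a\in Q$ with $a_i=p_{i-1}$. Then $a_i=P(z-3+8\nu)\ge P(z+\nu)$. For $j<i$ we have

$$a_j\ge P(z-3+8(i-j)\nu)\ge P(z+(i+1-j)\nu).$$

Hence $b(z,\nu)\le a$. Lemma 2.2 (c) gives $\gamma(z,\nu)\le\pi_{b(z,\nu)}(4p_i+1)\le\pi_a(4p_i)$. This proves (9).

Let $\bar\gamma(\nu)$ be the mean of $\gamma(z,\nu)$ over $Y\le z<2Y$. In both terms of (9), the first argument is $y$ shifted by at most $N16^{4N}$. Such a shift changes the mean over $y$ by at most $N16^{4N}/Y=1/(8N)$. Averaging over $y$ and $r$ therefore gives a telescoping sum:

$$\mathbb E_{y,r}(\theta_{i+1}^--\theta_i^+)\le\frac1{4N}\sum_{r=0}^{4N-1}\big(\bar\gamma(16^{r+1})-\bar\gamma(16^r)\big)+\frac1{4N}\le\frac1{2N}.$$

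By (8), the left hand side of (7) is at least $1/2$. Thus $\rho\ge N\log k/(6\log m)$, which proves (b). □

**Corollary 3.1.** *Fix $\rho>1$. As $k\to\infty$, the least $m$ with $g(k,m)\le\rho$ is $k^{\Theta(\log\log k)}$, with constants depending on $\rho$.* □

### 3.2 Few classes and diagonal inequalities

The rows of an $r$-jump inequality are translates of one linear ramp. The upper bound below uses ramps whose widths may differ from node to node. This change reduces the gap from order $k$ to $O(\log k)$.

**Theorem 3.2.** *Let $k\ge4$.*

(a) *For $m>k$, we have $g(k,m)\le4k(k+1)/m+4\ln(k+1)+2$.*

(b) *For $m\ge k$, we have $g(k,m)\ge k^2/(832m)$.*

(c) *The gap of the facet defining diagonal inequalities lies between $k/832$ and $k$.*

*Proof.* (a) Let $r:=\lfloor m/(k+1)\rfloor$. For integers $a\ge b$, define the ramp

$$q_{a,b}(\ell):=\min\Big\{1,\max\Big\{0,\frac{a-\ell}{\min\{r,a-b+1\}}\Big\}\Big\},\qquad\ell\in\mathbb Z.$$

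It falls linearly from $1$ at $\max\{b-1,a-r\}$ to $0$ at $a$. So it is nondecreasing in both $a$ and $b$, and $q_{a+1,b+1}(\ell+1)=q_{a,b}(\ell)$.

Let $w$ be valid, and choose $\xi\in[0,1/2)$ uniformly. Set

$$\pi_i^\xi:=q_{H_i(\xi),\,H_i(\xi+1/2)},\qquad \sigma_{ij}:=\max_{\ell\in\mathbb Z}\big(\pi_j^\xi(\ell+1)-\pi_i^\xi(\ell)\big)\in[0,1].$$

An $(s,t)$-chain with $\ell\le k$ arcs has $\sigma$-length at least $\pi_t^\xi(\ell)-\pi_s^\xi(0)=1$. The ramp of an internal node is determined by $a\in\{1,\dots,k+1\}$ and a width in $\{1,\dots,r\}$. Thus $\sigma$ is an $m$-clone.

If $\xi\ge w_{ij}$, then (2) implies $\pi_j^\xi(\ell+1)\le\pi_i^{\xi-w_{ij}}(\ell)$, and so

$$\sigma_{ij}\le\|\pi_i^{\xi-w_{ij}}-\pi_i^\xi\|_\infty.$$

Let $\Gamma_i$ be the sum of the norms of the jumps of the step function $\xi\mapsto\pi_i^\xi$. A given jump lies between $\xi-w_{ij}$ and $\xi$ with probability at most $2w_{ij}$. The event $\xi<w_{ij}$ also has probability at most $2w_{ij}$. Therefore $\mathbb E\sigma_{ij}\le2(1+\Gamma_i)w_{ij}$.

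Clearly $\Gamma_s=0$. For internal $i$, the parameters $a=H_i(\xi)$ and $b=H_i(\xi+1/2)$ are nonincreasing in $\xi$ and satisfy $k+1\ge a\ge h\ge b\ge1$, where $h:=H_i(1/2)$. Split their changes into at most $k$ unit steps.

One step changes the ramp by at most $1/\min\{r,\omega\}\le1/r+1/\omega$, where $\omega$ is the larger of the values of $a-b+1$ before and after the step. For a step from $a$ to $a-1$, we have $\omega\ge a-h+1$. For a step from $b+1$ to $b$, we have $\omega\ge h-b+1$. For each of the two kinds of steps, these lower bounds are distinct numbers in $\{2,\dots,k+1\}$. Hence

$$\Gamma_i\le k/r+2\ln(k+1).$$

The claim follows from Lemma 2.1 and $r\ge m/(2(k+1))$.

(b) By Lemma 2.1, it suffices to prove the following statement.

> (∗) Let $m\ge k$, $\rho\ge1$, and $N:=\lceil12\rho\rceil$. If a random $m$-clone satisfies $\mathbb E\sigma\le\rho w^N$, then $\rho\ge k^2/(832m)$.

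Note that $N\le13\rho$. If $8N>k$, then $\rho>k/104$ and we are done. Otherwise $k\ge96$. Put $\Delta:=\lfloor k/(8N)\rfloor$ and $W:=(N-1)\Delta$, so that $\Delta\ge k/(16N)$ and $W+\Delta\le k/8$.

For $1\le h\le k-W$ and $0\le j\le W$, define the node $a(h,j)$ by

$$a(h,j)_i:=h+\min\{j,(N-i)\Delta\},$$

and write $a(h):=a(h,W)$. For $h\le k-W-\Delta$, the arc from $a(h)$ to $a(h+\Delta)$ has $w^N$-length at most $1/N$. Call such an $h$ *cheap* if the $\sigma$-length of this arc is at most $1/3$. By Markov's inequality, this fails with probability at most $1/4$. Fix an outcome $\sigma$ for which it fails for at most $k/4$ of these values $h$.

Let $\alpha:=\Psi^{1/3}$ and $\beta:=\Psi^{2/3}$, so that $\beta\le\alpha$. There are at most $m$ different pairs $(\alpha,\beta)$, and we count them from below.

Regard the pairs $(h,j)$ as the cells of a Hex board, on which neighbors differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,-1)$. By Lemma 2.2 (c), $\alpha$ and $\beta$ change by at most $1$ between neighbors. The Hex theorem [7] states that every set of cells either connects the sides $j=0$ and $j=W$, or has a complement that connects the other two sides.

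Let $p$ be an integer with $W+1<p<k-W$. By Lemma 2.2 (d), we have $\beta<p$ on the side $h=1$ and $\beta>p$ on the side $h=k-W$. Every path between these sides meets the set $\{\beta=p\}$. This set therefore contains a path from the side $j=0$ to some cell $(h_p,W)$.

On the side $j=0$ we have $\alpha=\beta$, again by Lemma 2.2 (d). Along the path, $\alpha$ thus takes all integer values from $p$ to $\alpha(a(h_p))$. Hence

$$m\ge\sum_p\big(\alpha(a(h_p))-\beta(a(h_p))+1\big).\tag{10}$$

The numbers $h_p$ are distinct. At least $(k-2W-2)-\Delta-k/4\ge k/2-2$ of them are cheap.

The function $f(h):=h+W-\beta(a(h))$ is nondecreasing with values in $[0,W]$, by Lemma 2.2 (c) and (d). For cheap $h$, Lemma 2.2 (b) gives $\beta(a(h+\Delta))\le\alpha(a(h))+1$, and so

$$\alpha(a(h))-\beta(a(h))+1\ge\Delta-\big(f(h+\Delta)-f(h)\big).$$

The differences $f(h+\Delta)-f(h)$ are nonnegative and add up to at most $\Delta W$. Now (10) yields

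$$m\ge\Delta\Big(\frac k2-2-W\Big)\ge\frac{\Delta k}4\ge\frac{k^2}{64N}\ge\frac{k^2}{832\rho}.$$

(c) For the upper bound, let $w$ be valid and delete all arcs with $w_{ij}\ge1/k$. No $(s,t)$-chain with at most $k$ arcs remains. For $0\le p<k$, let $S_p$ be the set of nodes at distance $p$ from $s$ in the remaining digraph. Let $S_k$ contain all other internal nodes, and let $S_{k+1}:=\{t\}$.

Every arc from $S_p$ to $S_q$ with $q\ge p+2$ has been deleted. These arcs form the support of a $1$-jump inequality, or they contain an $(s,t)$-cut if some $S_p$ is empty. Both kinds of inequalities are diagonal and facet defining [10, Theorem 3.2]. So one such inequality has a coefficient vector $\sigma\le kw$.

For the lower bound, let $\rho$ be the gap and $N:=\lceil12\rho\rceil$. Lemma 2.1 gives a random diagonal $\sigma$ with $\mathbb E\sigma\le\rho w^N$. Each outcome vanishes on the path $(s,v_1,\dots,v_k,t)$, where $v_j:=j\mathbf 1$. For its defining matrix $\pi$, formula (1) implies

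$$\pi_{v_2,2}\le\pi_{v_1,1}=0,\qquad 1=\pi_{v_k,k-1}\le\pi_{v_{k-1},k-2}\le\dots\le\pi_{v_2,1}.$$

Thus $\phi$ rises from $0$ to $1$ in a single step. Every row of $\pi$ is then one of the $k$ nonincreasing $0/1$-vectors of length $k-1$. So $\sigma$ is a random $k$-clone, and (∗) gives $\rho\ge k/832$. □

The upper bound in (c) uses only cut and $1$-jump inequalities. Both bounds therefore also hold for the family of all cut, jump, and shifting inequalities.

## 4 Concluding remarks

A row of Moore-Bellman-Ford labels has $k-1$ entries. Theorem 3.1 shows that, for any fixed accuracy, $\Theta(\log k\log\log k)$ bits per row are necessary and sufficient to approximate the dominant. The gap is a worst-case measure over digraphs of all sizes, so Theorem 3.2 (c) does not exclude that shifting inequalities are strong on particular instances.

Two quantitative questions remain open. For fixed $d\ge2$, our bounds place $g(k,k^d)$ between $\Omega(\log\log k)$ and $O(\log k)$. Also, we have not optimized the factor $\delta^{-5}$ in Theorem 3.1 (a), and we do not know the true dependence on $\delta$.

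All our results concern the dominant, that is, nonnegative objective functions. Cloning also preserves the nontrivial facets of $\mathcal C^{\le k}(D_n)$ itself [10]. It would be interesting to know how many classes are needed to approximate this polytope within a given additive error.

## References

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," in *Proc. 51st ACM Symposium on Theory of Computing*, 2019.

[2] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, "Length-bounded cuts and flows," *ACM Trans. Algorithms*, vol. 7, no. 1, pp. 4:1–4:27, 2010.

[3] R. Carr and S. Vempala, "Randomized metarounding," *Random Struct. Algorithms*, vol. 20, no. 3, pp. 343–352, 2002.

[4] Y. Chen and Z. Tan, "On $(1+\varepsilon)$-approximate flow sparsifiers," arXiv:2310.07857, 2023.

[5] V. Chvátal, W. Cook, and D. Espinoza, "Local cuts for mixed-integer programming," *Math. Program. Comput.*, vol. 5, pp. 171–200, 2013.

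[6] G. Dahl and L. Gouveia, "On the directed hop-constrained shortest path problem," *Oper. Res. Lett.*, vol. 32, no. 1, pp. 15–22, 2004.

[7] D. Gale, "The game of Hex and the Brouwer fixed-point theorem," *Amer. Math. Monthly*, vol. 86, no. 10, pp. 818–827, 1979.

[8] M. X. Goemans, "Worst-case comparison of valid inequalities for the TSP," *Math. Program.*, vol. 69, pp. 335–349, 1995.

[9] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inform. Theory*, vol. 39, no. 3, pp. 805–812, 1993.

[10] M. Grötschel and R. Stephan, "Characterization of facets of the hop constrained chain polytope via dynamic programming," ZIB-Report, Konrad-Zuse-Zentrum für Informationstechnik Berlin.

[11] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, no. 6, pp. 545–550, 1997.

[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

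[13] G. Reinelt and K. M. Wenger, "Small instance relaxations for the traveling salesman problem," in *Operations Research Proceedings 2003*. Berlin: Springer, 2004.
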